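\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\Ew}{\mathit{Ew}}
\newcommand{\Cw}{\mathit{Cw}}
\newcommand{\LCw}{\mathbf{Cw}}
\newcommand{\LCwC}{\mathbf{CwC}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\silent}{\mathit{silent}}
\newcommand{\quiet}{\mathit{quiet}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\odd}{\mathsf{odd}}
\newcommand{\spine}{\mathsf{spine}}
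\newcommand{\tooth}{\mathsf{tooth}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\lnk}{\mathsf{link}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\dt}{\langle t\rangle}
\newcommand{\ch}{\mathrm{ch}}

\title{Limits to Axiomatizing `Commonly Knowing Whether'}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two of the notions of `commonly knowing whether' proposed by Fan, Grossi, Kooi, Su and Verbrugge arise by iterating individual `knowing whether' infinitely often. We study each of them together with common knowledge, or under a global premise, over the fifteen frame classes of the modal cube and for every finite number of agents. We prove a dichotomy. Either the notion is definable from individual and common knowledge and the logic is decidable, or the logic has no recursive axiomatization and the notion is not definable even in the modal $\mu$-calculus. For two or more $\cl{KD45}$ agents this logic is $\Pi^1_1$-complete. Over symmetric frames, plain validity is already $\Pi^1_1$-complete, with one agent and without common knowledge. Wherever axiomatizability fails, it also fails over the finite frames of the class.
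\end{abstract}

\section{Introduction}

Common knowledge is an infinite conjunction, but it is also a greatest fixed point. As a result its logic is decidable and has a finite axiomatization. This does not depend on knowledge being true: the same holds for common belief~\cite{HM92}.

An agent \emph{knows whether} $\phi$ if $\phi$ has the same truth value in all the worlds that she considers possible. Over frames for belief, this says that she has an opinion about $\phi$. The operator is also known as non-contingency, and its logic has been axiomatized over the usual frame classes, including the symmetric frames~\cite{FWD14,FWD15}.

Fan, Grossi, Kooi, Su and Verbrugge~\cite{FGKSV} ask what the common version of this notion should be. Several of their definitions, such as $\Cw_1\phi:=C\phi\vee C\neg\phi$, are finite combinations of individual and common knowledge. Others iterate `knowing whether' itself. The operator $\Cw_{32}$ says that everyone knows whether $\phi$, everyone knows whether this is so, and so on. The operator $\Cw_5$ says that $i_1$ knows whether \dots\ $i_k$ knows whether $\phi$, for every nonempty sequence of agents. Over reflexive frames both reduce to $\Cw_1$, which is axiomatized over $\cl{S5}$ in~\cite{FGKSV,HP20}. Over arbitrary frames, $\Cw_5$ cannot be expressed with common knowledge~\cite{FGKSV}. That paper leaves the further axiomatization and expressivity questions as future work. The completeness problem for $\Cw_5$ had already been raised in~\cite{Su17}.

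It is natural to hope that these operators can be added to epistemic logic by means of a suitable induction axiom. We show that, over the modal cube, \emph{the logic of common knowledge extended with $\Cw_5$ or $\Cw_{32}$ is recursively axiomatizable only when the new operator was definable already}. The same classification holds without common knowledge, for consequence from a global premise. For two or more agents with $\cl{KD45}$ beliefs, both problems are $\Pi^1_1$-complete. Over symmetric frames neither common knowledge nor a premise is needed: the validities of the language with just $\Kw_i$ and the iterated operator are $\Pi^1_1$-complete. For $\Cw_5$ we find the exact degree in every case, including an intermediate one, $\Pi^0_2$, over multi-agent $\cl{K5}$ and $\cl{KD5}$. Outside the symmetric classes our lower bounds do use a premise or common knowledge, and we claim no lower bound for plain validity there.

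High undecidability is known for modal logics with general mechanisms of iteration: non-regular programs~\cite{HPS83}, inflationary fixed points~\cite{DGK04}, iterated relativization~\cite{MM05} and iterated substitution~\cite{TGLL25}. The operator $\Cw_{32}$ can be written as one fixed iterated substitution, but lower bounds for those richer languages do not pass to it. The idea of coding numbers by depths, and comparing them through the stages of an iteration, appears in~\cite{DGK04}. Our starting point is the parity theorem for binary trees in~\cite{FGKSV}. At a world with two successors, ignorance is addition modulo~$2$. Hence the iterated operator tests two infinite sequences of truth values for equality, and we use this test to copy the registers of a machine.

Section~\ref{sec.def} fixes the definitions. Section~\ref{sec.class} states the classification and treats the definable cases. Sections~\ref{sec.belief} and~\ref{sec.sym} prove the lower bounds, and Section~\ref{sec.upper} the upper bounds. Section~\ref{sec.expr} draws the consequences for axiomatization and expressivity, and Section~\ref{sec.concl} lists the remaining questions.

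\section{Definitions of Iterated `Commonly Knowing Whether'}\label{sec.def}

Fix countably many propositional variables and a finite nonempty set $\G$ of agents. A model is a tuple $\M=\langle W,\{R_i\mid i\in\G\},V\rangle$, and $R_i(w)$ is the set of $i$-successors of $w$. At a world $w$:
\begin{itemize}
\item $K_i\phi$ is true if $\phi$ is true throughout $R_i(w)$;
\item $\Kw_i\phi$ is true if all worlds in $R_i(w)$ agree on $\phi$;
\item $C\phi$ is true if $\phi$ is true at every world reachable from $w$ in zero or more steps.
\end{itemize}
We write $\nabla_i\phi$ for $\neg\Kw_i\phi$ and $\Ew\phi$ for $\bigwedge_{i\in\G}\Kw_i\phi$. For a sequence $s=i_1\dots i_k$ of agents, $\Kw_s\phi$ is $\Kw_{i_1}\dots\Kw_{i_k}\phi$, and likewise for $K_s$ and $\nabla_s$. If $s$ is empty, these formulas are $\phi$.

\begin{definition}[\cite{FGKSV}]
$\Cw_{32}\phi:=\bigwedge_{k\geq1}\Ew^k\phi$ \ and \ $\Cw_5\phi:=\bigwedge_{s\in\G^+}\Kw_s\phi$.
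\end{definition}

From now on $\Cw$ stands for either one of these operators. We use two languages:
\[
\begin{array}{ll}
\LCw & \phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\Kw_i\phi\mid\Cw\phi\\
\LCwC & \phi::=p\mid\neg\phi\mid(\phi\wedge\phi)\mid\Kw_i\phi\mid\Cw\phi\mid K_i\phi\mid C\phi.
\end{array}
\]

The \emph{modal cube} consists of the fifteen frame classes obtained by imposing, on all the $R_i$, a combination of seriality ($\cl D$), reflexivity ($\cl T$), symmetry ($\cl B$), transitivity ($\cl 4$) and Euclideanness ($\cl 5$). If $R_i$ is Euclidean and $R_i(w)\neq\emptyset$, there is a set $X\supseteq R_i(w)$, called a \emph{cluster}, such that $R_i(u)=X$ for all $u\in X$. In particular, $\nabla_i\nabla_i\phi$ is false everywhere in a Euclidean model.

A model \emph{realizes} a pair $(\gamma,\alpha)$ if $\gamma$ is true at all its worlds and $\alpha$ at some world. A formula $\phi$ is a \emph{global consequence} of $\gamma$ over a class $\F$ if no model on a frame in $\F$ realizes $(\gamma,\neg\phi)$. Our classes are closed under generated subframes, so this is equivalent to the validity of $C\gamma\to\phi$.

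The next definition lets us treat both operators together.

\begin{definition}
The only formula of \emph{level} $0$ over $\phi$ is $\phi$. The formulas of level $k+1$ over $\phi$ are obtained from the formulas $\psi$ of level $k$. For $\Cw_5$ they are the formulas $\nabla_i\psi$ with $i\in\G$. For $\Cw_{32}$ there is just one, $\bigvee_{i\in\G}\nabla_i\psi$. Two worlds are \emph{$\phi$-alike} if they agree on all formulas of all levels over $\phi$.
\end{definition}

Since $\Kw_i\psi$ and $\Kw_i\neg\psi$ are equivalent, the following is immediate.

\begin{lemma}\label{le.alike}
$\Cw\phi$ is true at $w$ iff no formula of positive level over $\phi$ is true at $w$, iff for each $i$ any two $i$-successors of $w$ are $\phi$-alike. Worlds that are $\phi$-alike agree on $\phi$ and on $\Cw\phi$.
\end{lemma}

We write $\silent(p)$ for $\neg p\wedge\Cw\,p$. It says that all formulas of all levels over $p$ are false.

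\section{Classification over the Modal Cube}\label{sec.class}

The main result of the paper is the following. Hardness is with respect to many-one reductions.

\begin{theorem}\label{th.main}
Let $\Cw$ be $\Cw_5$ or $\Cw_{32}$, and let $\F$ be a class in the modal cube.
\begin{enumerate}
\item Validity of $\LCwC$-formulas over $\F$, and global consequence between $\LCw$-formulas over $\F$, both have the complexity shown in Table~\ref{tab}.
\item Over $\cl{KB}$ and $\cl{KDB}$, validity of $\LCw$-formulas is $\Pi^1_1$-complete.
\item Each undecidable problem in (1) and (2) becomes $\Pi^0_1$-complete when only the finite frames of $\F$ are admitted.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Frame class & $|\G|=1$ & $|\G|\geq2$\\
\midrule
$\cl T,\ \cl{TB},\ \cl{S4},\ \cl{S5},\ \cl{KB5}$ & decidable & decidable\\
$\cl{K5},\ \cl{KD5}$ & decidable & $\Pi^0_2$-hard; for $\Cw_5$, $\Pi^0_2$-complete\\
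$\cl{K4},\ \cl{KD4},\ \cl{K45},\ \cl{KD45}$ & decidable & $\Pi^1_1$-complete\\
$\cl K,\ \cl{KD},\ \cl{KB},\ \cl{KDB}$ & $\Pi^1_1$-complete & $\Pi^1_1$-complete\\
\bottomrule
\end{tabular}
\caption{Validity in $\LCwC$ and global consequence in $\LCw$.}\label{tab}
\end{table}

\subsection{The Definable Cases}

The reflexive case of the next proposition is stated in~\cite{FGKSV}.

\begin{proposition}\label{prop.tame}
Over reflexive frames and over $\cl{KB5}$, $\Cw\phi\lra C\phi\vee C\neg\phi$ is valid. If $\G=\{i\}$, then $\Cw\phi\lra\Kw_i\phi$ is valid over transitive frames and over Euclidean frames.
\end{proposition}

\begin{proof}
In the first two classes, $wR_iu$ implies $wR_iw$. So if $\Cw\phi$ holds at $w$, every successor of $w$ is $\phi$-alike to $w$. It therefore satisfies $\Cw\phi$ and agrees with $w$ on $\phi$. By induction, $\phi$ is constant on the worlds reachable from $w$. Conversely, if $\phi$ is constant there, all formulas of positive level are false there.

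Let $\G=\{i\}$ and let $\Kw_i\phi$ hold at $w$. In a transitive frame, induction on $k\geq1$ shows that $\nabla_i^k\phi$ is false throughout $\{w\}\cup R_i(w)$. In a Euclidean frame, $\nabla_i^k\phi$ is false everywhere for $k\geq2$. The converse implication is trivial.
\end{proof}

Aceto et al.~\cite{AAAFI} prove that satisfiability for the multi-agent modal $\mu$-calculus is decidable over every class in the cube. Since $C$ is definable in the $\mu$-calculus, this gives all the decidable entries of Table~\ref{tab}.

\subsection{Tools for the Remaining Cases}

It is convenient to write our reductions with $K_i$ and to eliminate it afterwards. We use the almost-definability schema of Fan, Wang and van Ditmarsch~\cite{FWD14}. Reserve a variable $c$ and put $\kappa:=\bigwedge_{i\in\G}\nabla_ic$. For a formula $\phi$ without $C$ and $c$, let $\phi^\circ\in\LCw$ result from recursively replacing each $K_i\psi$ by $\Kw_i\psi^\circ\wedge\Kw_i(c\to\psi^\circ)$.

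\begin{lemma}\label{le.box}
\begin{enumerate}
\item $\kappa\to\bigl(K_i\psi\lra\Kw_i\psi\wedge\Kw_i(c\to\psi)\bigr)$ is valid for every $\psi$. Hence a model that realizes $(\gamma^\circ\wedge\kappa,\alpha^\circ)$ realizes $(\gamma,\alpha)$.
\item If a serial model realizes $(\gamma,\alpha)$, then some serial model realizes $(\gamma^\circ\wedge\kappa,\alpha^\circ)$. The second model is finite, symmetric, transitive or Euclidean whenever the first is.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Left to right is clear. If $\Kw_i\psi$ holds and $K_i\psi$ fails, then $\psi$ is false at all $i$-successors. There $c\to\psi$ is equivalent to $\neg c$, on which they disagree.

(2) Use the worlds $W\times\{0,1\}$, relate two pairs when their first components are related, and make $c$ true exactly on $W\times\{1\}$. The projection to $W$ preserves all formulas without $c$, and $\kappa$ holds everywhere by seriality. Now apply~(1).
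\end{proof}

\begin{definition}
A \emph{machine} has finitely many registers, finitely many states, an initial state $q_0$ and a transition relation $q\to q'$. Each state $q$ has a set $Z(q)$ of registers and, for each register $r$, an update $d_q(r)\in\{-1,0,1,*\}$. If $d_q(r)=*$, we say that $q$ \emph{guesses} $r$. We require that $d_{q_0}(r)=0$ for all $r$, that each state guesses at most one register, and that $d_q(r)=1$ implies $r\notin Z(q)$.

A \emph{run} is an infinite sequence $(q_n,\rho_n)_{n\geq0}$, beginning in the initial state, in which $\rho_n$ assigns natural numbers to the registers and, for all $n$ and $r$:
\begin{itemize}
\item $q_n\to q_{n+1}$;
\item $\rho_n(r)=0$ iff $r\in Z(q_n)$;
\item $\rho_{n+1}(r)=\rho_n(r)+d_{q_{n+1}}(r)$, unless $q_{n+1}$ guesses $r$.
\end{itemize}
The run is \emph{bounded} if the numbers $\rho_n(r)$ are. The machine is \emph{grounded} if $Z(q_0)$ contains every register, and \emph{guess-free} if no state guesses.
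\end{definition}

We put $\rho_{-1}:=\rho_0$. We write $\zero_{q,r}$ for $\top$ if $r\in Z(q)$ and for $\bot$ otherwise. The following facts are standard; for the first, compare~\cite{AP86}.

\begin{lemma}\label{le.machine}
\begin{enumerate}
\item The existence of a run is $\Sigma^1_1$-hard for grounded machines.
\item The existence of a run is $\Sigma^0_2$-hard for guess-free machines.
\item The existence of a bounded run is $\Sigma^0_1$-hard for grounded guess-free machines.
\end{enumerate}
\end{lemma}

\begin{proof}
Counter programs compute all partial recursive functions~\cite{Minsky}. Such a program, possibly with instructions that assign an arbitrary number to a register, becomes a machine whose states record the next instruction, the last update and the set of empty registers. Halting states have no successor. We reduce from three complete problems~\cite{Rogers}.

(1) Given a recursive tree of finite sequences of numbers, guess numbers one by one, and halt when the sequence leaves the tree. There is a run iff the tree has an infinite branch.

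(2) Given a partial recursive $f$, start with any positive number $m+1$ in the first register and zero in the others, and compute $f(m)$. There is a run iff $f$ is not total.

(3) Compute $f(0)$, increasing a spare register at each step, and enter an idle loop if the computation ends. There is a bounded run iff $f(0)$ is defined.
\end{proof}

\section{$\Cw$ over Belief Frames}\label{sec.belief}

This section treats all undecidable entries of Table~\ref{tab} except $\cl{KB}$ and $\cl{KDB}$. Fix a machine and agents $a,b$. We will take $a=b$ for $\cl K$ and $\cl{KD}$, and $a\neq b$ for the other classes. The agents outside $\{a,b\}$ are called \emph{idle}.

The intended model is a comb. Its spine has one world for each step of a run, and the register contents are recorded by distances to marked worlds on the teeth. A mark at distance $k$ makes a formula of level $k$ true. At a spine world, $\Cw\,p$ says that the signals from its own tooth and from the next tooth arrive at the same level.

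\subsection{The Formulas}

We use the variables $\odd$, $\spine_{q,e}$, $\tooth_{q,e}$ and $p_{r,e}$, for states $q$, registers $r$ and $e\in\mathbb Z_4$. The $p_{r,e}$ are called \emph{signals}. The \emph{forward agent} of a world is $b$ if $\odd$ is true there, and $a$ otherwise. The \emph{children} of a world are its successors for its forward agent. Put
\[
\Box\phi:=(\neg\odd\wedge K_a\phi)\vee(\odd\wedge K_b\phi),\qquad
\Diamond\phi:=\neg\Box\neg\phi,\qquad
\quiet(p):=\neg p\wedge\Box\,\silent(p).
\]
When $q$ and $e$ are understood, $\dt\phi$ abbreviates $\Diamond(\tooth_{q,e}\wedge\phi)$, and $\mathit{next}$ abbreviates $\bigvee_{q\to q'}\spine_{q',e+1}$. Let $\gamma$ be the conjunction of the following formulas, for all $q,e,r$ and all signals $p$:
\begin{align*}
&K_l\,\silent(p)\quad\text{for every idle }l \tag{D1}\\
&\spine_{q,e}\vee\tooth_{q,e}\to(\odd\to\Box\neg\odd)\wedge(\neg\odd\to\Box\,\odd)\tag{D2}\\
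&\tooth_{q,e}\to\Box(\tooth_{q,e}\vee\quiet(p))\wedge\Diamond\,\quiet(p)\tag{D3}\\
&\spine_{q,e}\to\Box(\tooth_{q,e}\vee\mathit{next})\wedge\Diamond\,\tooth_{q,e}\wedge\Diamond\,\mathit{next}\tag{D4}\\
&\spine_{q,e}\to\silent(p_{r,e})\wedge\quiet(p_{r,e-2})\tag{D5}\\
&\spine_{q,e}\to\neg\dt p_{r,e}\wedge\bigl((\dt^2p_{r,e}\vee\dt^3p_{r,e})\lra\zero_{q,r}\bigr)\tag{D6}\\
&\spine_{q,e}\vee\tooth_{q,e}\to\bigl(\dt p_{r,e-1}\lra\dt^{2d+2}p_{r,e}\bigr)\quad\text{if }d=d_q(r)\neq*\tag{D7}\\
&\spine_{q,e}\to\dt\neg\Cw\,p_{r,e}\quad\text{if $q$ guesses $r$}\tag{D8}\\
&\Kw_a\,p_{r,e}\text{ for even }e,\text{ and }\Kw_b\,p_{r,e}\text{ for odd }e,\quad\text{if }a\neq b.\tag{D9}
\end{align*}
Let $\alpha$ be $\spine_{q_0,0}\wedge\neg\odd\wedge\bigwedge_r(\neg p_{r,-1}\wedge\neg\Cw\,p_{r,-1})$, with the further conjuncts $K_b\,\silent(p_{r,-1})$ if $a\neq b$.

In these formulas $\Cw$ is applied only to signals. Clause (D9) is there to make the two readings of $\Cw$ coincide over Euclidean frames.

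\begin{lemma}\label{le.coincide}
Let $\psi_k$ be the formula of level $k$ over $p$ for $\Cw_{32}$. Suppose that $\nabla_l\psi_k$ is false throughout $\M$ for all $k$ and all idle $l$. Suppose also that either $a=b$, or $\M$ is Euclidean and one of $\Kw_ap$, $\Kw_bp$ is true throughout $\M$. Then $\Cw_5p\lra\Cw_{32}p$ is true throughout $\M$.
\end{lemma}

\begin{proof}
For each $k$ we find $i_k\in\{a,b\}$ such that $\nabla_l\psi_k$ is false everywhere for all $l\neq i_k$. This is trivial if $a=b$. Otherwise the hypothesis supplies $i_0$. Given $i_k$, the formula $\psi_{k+1}$ is equivalent in $\M$ to $\nabla_{i_k}\psi_k$. So $\nabla_{i_k}\psi_{k+1}$ is false everywhere, and the other member of $\{a,b\}$ serves as $i_{k+1}$.

By induction on $k=|s|$, the formula $\nabla_sp$ is now equivalent in $\M$ to $\psi_k$ if $s=i_{k-1}\dots i_0$, and to $\bot$ otherwise.
\end{proof}

\subsection{From Models to Runs}

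Fix a signal $p$. Let $\delta_i(w)$ be the least $k$ such that two $i$-successors of $w$ disagree on a formula of level $k$ over $p$. Here and below, $\min\emptyset=\infty$. Thus $\Cw\,p$ holds at $w$ iff $\delta_i(w)=\infty$ for all $i$. The \emph{arrival time} of $p$ at $w$ is
\[
\nu_p(w):=\begin{cases}0&\text{if $p$ is true at $w$,}\\ 1+\delta_i(w)&\text{otherwise, where $i$ is the forward agent of $w$.}\end{cases}
\]
Note that $\quiet(p)$ implies $\nu_p=\infty$, and that (D1) implies $\delta_l=\infty$ for idle $l$.

\begin{lemma}\label{le.read}
Let $\gamma$ be true throughout $\M$. Assume that $a=b$, or that $\M$ is transitive, or that $\M$ is Euclidean and $\Cw$ is $\Cw_5$. Let $x$ satisfy $\spine_{q,e}\vee\tooth_{q,e}$, let $i$ be its forward agent, and let $m$ be the least arrival time of $p$ at a child of $x$. Then $\delta_i(x)\geq m$. If the children do not all have the same arrival time, then $\delta_i(x)=m$.
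\end{lemma}

\begin{proof}
By (D2), all children of $x$ have the same forward agent $j$, and $\{i,j\}=\{a,b\}$.

Suppose that $k=\delta_i(x)<m$. Take children $u,v$ and a formula $\psi$ of level $k$ that is true at $u$ and false at $v$. Since $m>0$, $p$ is false at $u$, so $k\geq1$. Then $\psi$ is, or has as a disjunct, a formula $\nabla_l\psi'$ that is true at $u$, with $\psi'$ of level $k-1$. Hence $\delta_l(u)\leq k-1$. The agent $l$ is not idle, and $l\neq j$ because $\nu_p(u)>k$. So $l=i\neq j$. If $\M$ is transitive, then $R_i(u)\subseteq R_i(x)$, which gives $\delta_i(x)\leq k-1$. If $\M$ is Euclidean and $\Cw$ is $\Cw_5$, then $\psi=\nabla_i\psi'$ and $R_i(u)=R_i(v)$, so $u$ and $v$ agree on $\psi$. Both cases are contradictory. Thus $\delta_i(x)\geq m$.

Now let $u,v$ be children with $\nu_p(u)=m<\nu_p(v)$. We show that they disagree at level $m$. If $m=0$, they disagree on $p$. Otherwise there is $\psi'$ of level $m-1$ such that $\nabla_j\psi'$ is true at $u$ and false at $v$. For $\Cw_5$ this suffices. For $\Cw_{32}$ we must also check that $\nabla_l\psi'$ is false at $v$ for $l\neq j$. This is clear for idle $l$. If $l=i\neq j$, then $\M$ is transitive, and $\delta_i(v)\geq\delta_i(x)\geq m$.
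\end{proof}

\begin{proposition}\label{prop.dsound}
Let $\M$ realize $(\gamma,\alpha)$. Assume that (i) $a=b$, or (ii) $\M$ is transitive, or (iii) $\M$ is Euclidean and the machine is guess-free. Then the machine has a run, and it has a bounded run if $\M$ is finite.
\end{proposition}

\begin{proof}
In case (iii) we may assume that $\Cw$ is $\Cw_5$, by (D1), (D9) and Lemma~\ref{le.coincide}. So Lemma~\ref{le.read} applies in every case.

Let $x_0$ satisfy $\alpha$. By (D4), choose worlds $x_n$ and states $q_n$ such that $x_n$ satisfies $\spine_{q_n,n}$, $x_{n+1}$ is a child of $x_n$, and $q_n\to q_{n+1}$. Second indices of variables are read modulo $4$. Let $D^n_p(w)$ be the least $k\geq0$ such that $w$ satisfies $\dt^kp$, where $\dt$ refers to $\tooth_{q_n,n}$.

\emph{Arrival times are distances.} Let $w$ satisfy $\tooth_{q_n,n}$. By (D3), $w$ has a child with $\nu_p=\infty$, and every child with finite $\nu_p$ satisfies $\tooth_{q_n,n}$. So either the arrival times at the children differ or they are all infinite. If $p$ is false at $w$, Lemma~\ref{le.read} gives in both cases
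\[
\nu_p(w)=1+\min\{\nu_p(u)\mid u\text{ is a child of $w$ satisfying }\tooth_{q_n,n}\}.
\]
The function $D^n_p$ obeys the same recursion, and both functions are $0$ exactly where $p$ is true. By induction on $k$, $\nu_p(w)\leq k$ iff $D^n_p(w)\leq k$. So $\nu_p=D^n_p$ on these worlds. By (D4) and (D5), the recursion also holds for $w=x_n$ and $p=p_{r,n-1}$. Hence $\nu_p(x_n)=D^n_p(x_n)$ for this signal.

Fix $r$ and put
\[
A_n:=D^n_{p_{r,n}}(x_n),\qquad B_n:=D^n_{p_{r,n-1}}(x_n)=\nu_{p_{r,n-1}}(x_n).
\]

\emph{Copying.} By (D5), $x_n$ satisfies $\silent(p_{r,n})$. By Lemma~\ref{le.read}, all its children have the same arrival time for $p_{r,n}$. They include $x_{n+1}$ and a world satisfying $\tooth_{q_n,n}$. Therefore
\[
A_n=1+B_{n+1}.
\]

\emph{Updating.} By (D5) and (D6), $A_n\geq2$, and $A_n\leq3$ iff $r\in Z(q_n)$. So $B_n\geq1$ for $n\geq1$, and $B_0\geq1$ by $\alpha$. Let $d=d_{q_n}(r)\neq*$. Then $A_n\geq2d+2$, because $d=1$ implies $r\notin Z(q_n)$. By (D7), for every $k\geq0$ the world $x_n$ satisfies
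\[
\dt^{k+1}p_{r,n-1}\lra\dt^{k+2d+2}p_{r,n}.
\]
Hence $A_n=B_n+2d+1$. For $n\geq1$ this says that $A_n=A_{n-1}+2d$.

\emph{Finiteness.} For the signal $p_{r,-1}$, the formula $\alpha$ and (D1) give $\delta_l(x_0)=\infty$ for all $l\neq a$. Since $\Cw\,p_{r,-1}$ fails at $x_0$, $\delta_a(x_0)$ is finite. So $B_0$ and $A_0$ are finite. Next suppose that $q_n$ guesses $r$, so that we are in case (i) or (ii). By (D8), some child $u$ of $x_n$ satisfies $\tooth_{q_n,n}\wedge\neg\Cw\,p_{r,n}$. Let $i$ and $j$ be the forward agents of $x_n$ and $u$. If $i\neq j$, transitivity gives $\delta_i(u)\geq\delta_i(x_n)=\infty$ for this signal. So $\delta_j(u)$ must be finite, and then so is $A_n$.

It follows that all $A_n$ are finite, and that $\rho_n(r):=\lfloor A_n/2\rfloor-1$ defines a run. Each $A_n$ is the length of a shortest path, so the run is bounded if $\M$ is finite.
\end{proof}

\subsection{From Runs to Models}

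\begin{proposition}\label{prop.dcomplete}
If the machine has a run, then $(\gamma,\alpha)$ is realized in a serial model, which is a $\cl{KD45}$-model if $a\neq b$. If the machine has a bounded run, the model can be taken finite.
\end{proposition}

\begin{proof}
Let $(q_n,\rho_n)$ be a run. Choose $L_n\geq2$ larger than all the numbers $2\rho_n(r)+2$ and $2\rho_{n-1}(r)+1$. The worlds are $x_n$, $t_n^k$ and $z_n^k$, for $n\geq0$ and $1\leq k\leq L_n$, and one further world $o$. Define \emph{child sets} by
\[
\ch(x_n)=\{x_{n+1},t_n^1\},\qquad \ch(t_n^k)=\{t_n^{k+1},z_n^k\},\qquad \ch(z_n^k)=\ch(o)=\{o\},
\]
omitting $t_n^{k+1}$ when $k=L_n$. Any two child sets are equal or disjoint. The valuation is as follows.
\begin{itemize}
\item $\odd$ is false at $x_0$ and at $o$. Its value changes from each world to its children other than $o$.
\item $\spine_{q_n,n}$ is true at $x_n$, and $\tooth_{q_n,n}$ at every $t_n^k$.
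\item $p_{r,n}$ is true at $t_n^k$ for $k=2\rho_n(r)+2$, and $p_{r,n-1}$ is true at $t_n^k$ for $k=2\rho_{n-1}(r)+1$.
\end{itemize}
Nothing else is true. For the forward agent $i$ of $w$, put $R_i(w)=\ch(w)$. For idle $l$, put $R_l(w)=\{o\}$. If $a\neq b$, the successors of $w$ for the remaining agent form the child set that contains $w$, or $\{o\}$ if $w=x_0$. The model is serial. If $a\neq b$, then $u\in R_l(w)$ implies $R_l(u)=R_l(w)$ for every agent $l$, so it is a $\cl{KD45}$-model.

Clauses (D2), (D4), (D6) and (D7) hold by inspection. In (D7), both sides of the equivalence hold exactly at distance $2\rho_{n-1}(r)$ from $x_n$ along its tooth. For (D9), note that $p_{r,e}$ is true only at worlds whose parity is that of $e$. Apart from $o$, all $a$-successors are odd and all $b$-successors are even. So (D9) holds. By Lemma~\ref{le.coincide}, it now suffices to check the other clauses for $\Cw_5$.

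Fix a signal $p$. Put $\mu(t_n^k)=k'-k$ if $p$ is true at $t_n^{k'}$ with $k'\geq k$. Put $\mu(x_n)=2\rho_{n-1}(r)+1$ if $p=p_{r,n-1}$. In all other cases put $\mu(w)=\infty$. Then $p$ is true exactly where $\mu=0$, and each world $w$ is of one of two kinds:
\begin{itemize}
\item $\mu(w)\in\{0,\infty\}$ and $\ch(w)$ is \emph{uniform}, meaning that $\mu$ is constant on it;
\item $0<\mu(w)<\infty$ and $\ch(w)$ has two members, with the values $\mu(w)-1$ and $\infty$.
\end{itemize}
The main case is $w=x_n$ and $p=p_{r,n}$, where both children have the value $2\rho_n(r)+1$.

We claim that if $s$ is empty or begins with the forward agent of $w$, then $\nabla_sp$ is true at $w$ iff $s$ has length $\mu(w)$ and alternates between $a$ and $b$. (If $a=b$, alternation means that $s$ consists of $a$'s.) We use induction on $|s|$. The claim is clear if $s$ is empty or $\ch(w)=\{o\}$. Otherwise let $s=is'$. If $s'$ is empty or begins with the forward agent of the children, apply the induction hypothesis to the children and use the two cases above. If $s'$ begins with another agent, the children have the same successors for that agent. So they agree on $\nabla_{s'}p$, and $\nabla_sp$ is false at $w$. This proves the claim.

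The same case distinction shows that the members of a uniform child set are $p$-alike. Hence $\Cw\,p$ is true at $w$ if both $\ch(w)$ and the child set containing $w$, if any, are uniform. By the claim, it is false at $w$ if $0<\mu(w)<\infty$.

In particular $o$ is silent for all signals, which gives (D1) and (D3). For $p_{r,n}$ we have $\mu(t_n^1)=2\rho_n(r)+1$, and for $p_{r,-1}$ we have $\mu(x_0)=2\rho_0(r)+1$. This gives (D8) and $\alpha$. Finally consider (D5). For the signal $p_{r,e}$, the set $\ch(x_n)$ is uniform unless $e\equiv n-1$, and $\ch(t_n^1)$ is uniform unless $e\equiv n-1$ or $e\equiv n$. So $x_n$ is silent for $p_{r,n}$, and both its children are silent for $p_{r,n-2}$.

If there is a bounded run, some configuration repeats, so there is an ultimately periodic run. Build the model from that run. Choose $N\geq1$ and a positive multiple $P$ of $4$ such that the configurations at $n$ and $n+P$ coincide for all $n\geq N-1$. Redefine $\ch(x_{N+P}):=\ch(x_N)$ and discard the unreachable worlds. Child sets are still equal or disjoint, and every world is still of one of the two kinds. So the verification above applies to the resulting finite model.
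\end{proof}

\section{$\Cw$ over Symmetric Frames}\label{sec.sym}

Over symmetric frames $\Cw$ can itself enforce a global premise. The difficulty is that signals now travel backwards as well as forwards, so we need a different coding of numbers.

Fix a grounded machine and an agent $a$. In this section $\Box$ is $K_a$, $\Diamond$ is its dual, $\nabla$ is $\nabla_a$, and \emph{neighbours} are $a$-successors. The \emph{trace} of $\phi$ at $w$ is the binary sequence whose entry at position $k\geq0$ is the truth value of $\nabla^k\phi$ at $w$. Let $\sigma$ delete the first entry of a sequence. Then the trace of $\nabla\phi$ is obtained from that of $\phi$ by applying $\sigma$. A number will be coded by the position of the first $0$ in a trace.

\subsection{The Formulas}

We use the variables $\live$, $\hub_{q,e}$, $\lnk_{q,e}$, $\tooth_{q,e}$ and signals $p_{r,e}$, now with $e\in\mathbb Z_3$. Let $\silent$ be the conjunction of $\silent(p)$ over all signals. The set $\mathit{Eq}(q,e)$ contains, for each $r$, the equivalence $p_{r,e+1}\lra\nabla p_{r,e+1}$, together with
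\[
p_{r,e}\lra\nabla p_{r,e-1}\ \text{ if }d_q(r)=-1,\qquad
p_{r,e}\lra p_{r,e-1}\ \text{ if }d_q(r)=0,\qquad
\nabla p_{r,e}\lra p_{r,e-1}\ \text{ if }d_q(r)=1.
\]
Let $\gamma$ be the conjunction of the following formulas, for all $q,e,r$:
\begin{align*}
&\live\to\Box\,\live\wedge\textstyle\bigwedge_{l\neq a}K_l\,\silent\tag{S1}\\
&\tooth_{q,e}\to\Box(\tooth_{q,e}\vee\silent)\wedge\textstyle\bigwedge\mathit{Eq}(q,e)\tag{S2}\\
&\hub_{q,e}\to\Diamond(\silent\wedge\Diamond\,\tooth_{q,e})\wedge\Diamond\textstyle\bigvee_{q\to q'}\lnk_{q',e+1}\tag{S3}\\
&\hub_{q,e}\to p_{r,e+1}\wedge(\neg p_{r,e}\lra\zero_{q,r})\tag{S4}\\
&\hub_{q,e}\to p_{r,e-1}\quad\text{if }d_q(r)=-1\tag{S5}\\
&\lnk_{q,e}\to\Cw\,p_{r,e-1}\wedge\Diamond\,\hub_{q,e}\wedge\Box\bigl(\hub_{q,e}\vee\textstyle\bigvee_{q'}\hub_{q',e-1}\bigr)\tag{S6}\\
&\lnk_{q,e}\to\neg\Cw\,p_{r,e}\quad\text{if $q$ guesses $r$.}\tag{S7}
\end{align*}
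Put $\chi:=\gamma^\circ\wedge\kappa$ and $\xi:=\chi\wedge\Cw\chi$. The $\LCw$-formula that codes the machine is
\[
\beta:=\live\wedge\hub_{q_0,0}\wedge\xi\wedge\Kw_a\xi\wedge\Kw_a(c\to\xi).
\]

\subsection{From Models to Runs}

\begin{proposition}\label{prop.ssound}
If $\beta$ is satisfiable in a symmetric model, then the machine has a run. It has a bounded run if the model is finite.
\end{proposition}

\begin{proof}
Let $x_0$ satisfy $\beta$, and let $W_0$ be its connected component for $R_a$.

\emph{The premise holds throughout $W_0$.} Since $\kappa$ holds at $x_0$, this world has a neighbour, and all its neighbours satisfy $\xi$ by Lemma~\ref{le.box}. Suppose that two neighbours $w$ and $u$ both satisfy $\xi$. By symmetry and Lemma~\ref{le.alike}, every neighbour of $u$ is $\chi$-alike to $w$, and so satisfies $\xi$. By induction along paths, $\xi$ holds throughout $W_0$. In $\gamma$, no $K$-operator occurs in the scope of $\Cw$ or of a $K_l$ with $l\neq a$. So Lemma~\ref{le.box}(1), applied only at worlds of $W_0$, shows that $\gamma$ holds throughout $W_0$.

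By (S1), all worlds of $W_0$ satisfy $\live$, and $\nabla_l\psi$ is false on $W_0$ whenever $l\neq a$ and $\psi$ is a formula of some level over a signal $p$. By induction on $k$, each formula of level $k$ over $p$ is equivalent on $W_0$ to $\nabla^kp$ or to $\bot$, and at least one is equivalent to $\nabla^kp$. Hence, on $W_0$, $\Cw\,p$ says exactly that all neighbours have the same trace of $p$. At silent worlds of $W_0$, all signals have the zero trace.

\emph{Hubs perform updates.} Let $\phi\lra\phi'$ belong to $\mathit{Eq}(q,e)$. At silent worlds of $W_0$, both $\nabla^k\phi$ and $\nabla^k\phi'$ are false. By (S2) and induction on $k$, they therefore agree at every world of $W_0$ satisfying $\tooth_{q,e}$.

Let $x\in W_0$ satisfy $\hub_{q,e}$. By (S3) and symmetry, $x$ and a world satisfying $\tooth_{q,e}$ are neighbours of one silent world. So they have the same trace for every signal. It follows that $\phi$ and $\phi'$ have the same trace at $x$.

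In particular, the trace of $p_{r,e+1}$ at $x$ is fixed by $\sigma$. It begins with $1$ by (S4), so it is $1^\omega$. Let $\mathit{val}_{r,e}(x)\in\mathbb N\cup\{\infty\}$ be the position of the first $0$ in the trace of $p_{r,e}$ at $x$. By (S4), it is $0$ iff $r\in Z(q)$. If $d_q(r)=\pm1$, the trace that is shifted in the corresponding equivalence begins with $1$, by (S4) or (S5). Hence
\[
\mathit{val}_{r,e}(x)=\mathit{val}_{r,e-1}(x)+d_q(r)\qquad\text{whenever }d_q(r)\neq*.
\]

\emph{Links copy values and guess finite ones.} Suppose that $x_n\in W_0$ satisfies $\hub_{q_n,n}$. By (S3) it has a neighbour $y$ satisfying $\lnk_{q_{n+1},n+1}$ for some $q_{n+1}$ with $q_n\to q_{n+1}$. If $q_{n+1}$ guesses nothing, let $x_{n+1}$ be any neighbour of $y$ satisfying $\hub_{q_{n+1},n+1}$. If it guesses $r$, then by (S7) we can choose a neighbour $x_{n+1}$ of $y$ at which the trace of $p_{r,n+1}$ is not $1^\omega$. This world satisfies no $\hub_{q',n}$, so by (S6) it satisfies $\hub_{q_{n+1},n+1}$. Moreover, $\mathit{val}_{r,n+1}(x_{n+1})$ is finite.

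In both cases $x_n$ and $x_{n+1}$ are neighbours of $y$. So (S6) gives $\mathit{val}_{r,n}(x_{n+1})=\mathit{val}_{r,n}(x_n)$ for every register $r$. The machine is grounded, so $\mathit{val}_{r,0}(x_0)=0$. Hence $\rho_n(r):=\mathit{val}_{r,n}(x_n)$ is always finite and defines a run. In a finite model it takes only finitely many values.
\end{proof}

\subsection{From Runs to Models}

On an undirected path, $\nabla$ acts as the linear cellular automaton known as Rule~90~\cite{MOW84}. This lets us prescribe the traces at two adjacent worlds and solve for the others.

\begin{proposition}\label{prop.scomplete}
If the machine has a run, then $\beta$ is satisfiable in a $\cl{KDB}$-model. If the run is bounded, the model can be taken finite.
\end{proposition}

\begin{proof}
A \emph{label} assigns a binary sequence to each signal. Labels are added modulo $2$ and shifted by $\sigma$ componentwise. We build a labelled undirected graph with the following property:
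\begin{quote}
$(\ast)$\quad For every world $w$, signal $p$ and position $k$, the sequence for $p$ at $w$ has $1$ at position $k+1$ iff the sequences for $p$ at two neighbours of $w$ differ at position $k$.
\end{quote}
We make $p$ true at $w$ iff its sequence there begins with $1$. By $(\ast)$ and induction on positions, the labels are then the actual traces.

Let $[m]$ be the sequence whose only $0$ is at position $m$, and let $[\infty]=1^\omega$. Given a run, let $f_n$ be the label
\[
p_{r,n-1}\mapsto[\rho_{n-1}(r)],\qquad p_{r,n}\mapsto[\rho_n(r)],\qquad p_{r,n+1}\mapsto[\infty].
\]
For each $n\geq0$ take a two-way infinite path $(z_n^j)_{j\in\mathbb Z}$. Give $z_n^j$ the label $g_j$, where
\[
g_0=0,\qquad g_1=f_n,\qquad g_{j+1}=g_{j-1}+\sigma g_j\ \ (j\geq1),\qquad g_{-j}=g_j.
\]
Then $\sigma g_j=g_{j-1}+g_{j+1}$ for all $j\in\mathbb Z$. Put $x_n:=z_n^{-1}$. Add a world $y_n$ adjacent just to $x_n$ and $x_{n+1}$. Its label is obtained by prefixing $0$ to each sequence of $f_n+f_{n+1}$.

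Every world other than the $x_n$ has exactly two neighbours, and $(\ast)$ holds there by construction. Consider $x_n$, and let its sequence for $p$ be $[m]$. Its neighbours $z_n^0$ and $z_n^{-2}$ carry $0^\omega$ and $\sigma[m]$. If $k+1\neq m$, these differ at position $k$, as required. If $k+1=m$, both have $0$ at position $k$. It remains to check the adjacent worlds among $y_{n-1},y_n$. For each signal, the sequences given by two consecutive labels $f_n$ are equal, or one of them is $[\infty]$. So the sequence at such a world is $0$ except possibly at position $m+1$. In particular it is $0$ at position $k=m-1$. This proves $(\ast)$.

Make $\hub_{q_n,n}$ true at $x_n$, $\lnk_{q_{n+1},n+1}$ at $y_n$, $\tooth_{q_n,n}$ at $z_n^j$ for $j\geq1$, and $\live$ throughout the graph. Let $R_a$ be adjacency. Then give each world $w$ a twin $w'$ at which all variables are false. Put $w'R_aw'$, and put $wR_lw'$ and $w'R_lw$ for all $l\neq a$. This is a $\cl{KDB}$-model. Every world has exactly one $l$-successor for $l\neq a$, so $\Cw\,p$ says that all neighbours have the same trace of $p$. The twins and the worlds $z_n^0$ are silent.

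Each member of $\mathit{Eq}(q_n,n)$ corresponds to an equation between two components of a label, one of them possibly shifted. These equations hold for $0$ and for $f_n$, since $\sigma[m+1]=[m]$ and $\sigma[\infty]=[\infty]$. They are preserved by $+$ and $\sigma$, so they hold for every $g_j$. This gives (S2). Clauses (S1) and (S3)--(S7) are immediate from the graph and the definition of $f_n$. So the model realizes $(\gamma,\live\wedge\hub_{q_0,0})$. By Lemma~\ref{le.box}, some $\cl{KDB}$-model realizes $(\chi,\live\wedge\hub_{q_0,0})$. In it $\xi$ is true everywhere, so $\beta$ is satisfied.

Suppose that the run is bounded by $m$. Then all the sequences used are constant from position $m+2$ on, so only finitely many labels occur. Call the label of a world, together with its true variables, its \emph{colour}. Before adding the twins, identify worlds that have the same colour and the same set of colours among their neighbours. Make two classes adjacent if they have adjacent members. The resulting graph is finite, and each class has the colour and the neighbouring colours of its members. So $(\ast)$, (S2) and (S4)--(S7) persist. Clause (S3) asks only for paths with given colours, so it persists too. The rest of the construction is unchanged.
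\end{proof}

\section{Upper Bounds}\label{sec.upper}

\begin{proposition}\label{prop.upper}
Over every class in the cube, satisfiability in $\LCwC$ is in $\Sigma^1_1$, and finite satisfiability is in $\Sigma^0_1$.
\end{proposition}

\begin{proof}
The frame conditions are first-order, and the standard translation of a formula lies in $L_{\omega_1\omega}$. By the L\"owenheim--Skolem theorem for that language, a satisfiable formula has a countable model. So it is satisfiable iff there exist a model on a subset of $\mathbb N$ and an assignment of truth sets to formulas that obeys the truth clauses and gives this formula a nonempty set. These conditions are arithmetical in the model and the assignment.

In a finite model, the truth sets of the formulas of positive level over $\phi$ are generated from that of $\phi$ by finitely many computable operations on subsets of $W$. So they can all be listed, and truth is decidable.
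\end{proof}

Over Euclidean frames, a cluster may contain worlds that its predecessors do not see. For $\Cw_5$, such worlds can be used to witness every false $\Cw$- or $C$-formula within a bounded distance. This accounts for the intermediate entry of Table~\ref{tab}.

\begin{proposition}\label{prop.k5}
If $\Cw$ is $\Cw_5$, then satisfiability in $\LCwC$ over $\cl{K5}$ and over $\cl{KD5}$ is in $\Sigma^0_2$.
\end{proposition}

\begin{proof}
Regard $\Kw_i$ as defined from $K_i$. Let $\Phi$ be the set of subformulas of the given formula $\theta$. Introduce a new variable for each member of $\Phi$ of the form $C\psi$ or $\Cw\psi$. For $\phi\in\Phi$, let $\phi^*$ be the basic modal formula obtained by replacing the maximal subformulas of these forms by their variables. Let $T$ consist of the formulas
\[
(C\psi)^*\to\psi^*\wedge K_i(C\psi)^*,\qquad(\Cw\psi)^*\to\Kw_s\psi^*\wedge\Kw_i(\Cw\psi)^*\qquad(i\in\G,\ s\in\G^+),
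\]
and let $H_k$ be the conjunction of the formulas
\[
\Bigl(\bigwedge_{0\leq|s|\leq k}K_s\psi^*\Bigr)\to(C\psi)^*,\qquad\Bigl(\bigwedge_{1\leq|s|\leq k}\Kw_s\psi^*\Bigr)\to(\Cw\psi)^*,
\]
where $C\psi$ and $\Cw\psi$ range over $\Phi$.

The \emph{type} of a world is the set of $\phi\in\Phi$ such that $\phi^*$ is true there. If $wR_iw$, then $i$ together with the set of types in $R_i(w)$ is a \emph{signature} of $w$. There are finitely many possible signatures. For a number $k$ and a set $S$ of signatures, let $\Gamma(k,S)$ be the recursive first-order theory which says that:
\begin{itemize}
\item the frame belongs to the class, and $T$ is true everywhere;
\item some world satisfies $\theta^*\wedge H_k$;
\item every signature that occurs is in $S$, and each member of $S$ is a signature of a world satisfying $H_k$.
\end{itemize}
Consistency of $\Gamma(k,S)$ is a $\Pi^0_1$ condition, uniformly in $\theta$, $k$ and $S$. So it suffices to show that $\theta$ is satisfiable iff some $\Gamma(k,S)$ is consistent.

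Given a model of $\theta$, interpret the new variables by the formulas that they replace. Then $T$ holds by Lemma~\ref{le.alike}, and each world satisfies $H_k$ for all large $k$. Choose one world for $\theta$ and one for each signature that occurs, and take $k$ large enough for these finitely many worlds.

Conversely, let $\N$ be a model of $\Gamma(k,S)$. We build a model $\M$ from copies of worlds of $\N$, each with the valuation and type of its original. The root is a copy of a world satisfying $\theta^*\wedge H_k$. Every other world will have an \emph{owner} in $\G$.

Let $x$ be a copy of $w$, and let $i$ be an agent who does not own $x$, with $R_i(w)\neq\emptyset$. Let $X\supseteq R_i(w)$ be the cluster. Choose a world $g$ satisfying $H_k$ such that $g\in X':=R_i(g)$, and $X'$ has the same set of types as $X$. Create disjoint new copies of $X$ and $X'$, owned by $i$, and make all these copies $i$-successors of one another and of themselves. The $i$-successors of $x$ are just the copies of $R_i(w)$ inside the copy of $X$. Repeat this for all new worlds and all eligible agents. The resulting model is Euclidean, and it is serial if $\N$ is. Every edge leaving $w$ lifts to an edge leaving any copy of $w$. For each agent, the same types occur among the successors of $w$ and among those of its copy.

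We show by induction on $\phi\in\Phi$ that a copy $x$ of $w$ satisfies $\phi$ iff $w$ satisfies $\phi^*$. The Boolean cases and the case of $K_i$ follow from the last remark. If $x$ is not the root, let $i$ be its owner, let $X,X',g$ be the data from which its cluster was made, and let $y$ be the copy of $g$ in the copy of $X'$. Then $xR_ix$ and $xR_iy$, and $R_i(w)$ is $X$ or $X'$. By $T$, each variable $(C\psi)^*$ or $(\Cw\psi)^*$ is constant on $X$ and on $X'$. These sets have the same types, so the variable is constant on $X\cup X'$.

\emph{The case $C\psi$.} The worlds of $\M$ whose type contains $C\psi$ satisfy $\psi$ and are closed under successors. This gives one direction. Suppose that $(C\psi)^*$ is false at $w$. If $x$ is the root, $H_k$ gives a path from $w$ to a world falsifying $\psi^*$, and this path lifts to $\M$. Otherwise $(C\psi)^*$ is false at $g$, and we lift such a path from $g$ to a path from $y$.

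\emph{The case $\Cw\psi$.} If $s$ is empty or does not begin with the owner of $x$, then
\begin{equation}\label{eq.lift}
\M,x\vDash\nabla_s\psi\iff\N,w\vDash\nabla_s\psi^*.
\end{equation}
This follows by induction on $|s|$, for all copies at once. For $s=js'$, the $j$-successors of $x$ are copies of exactly the $j$-successors of $w$, and they are owned by $j$. If $s'$ begins with $j$, both sides are false by Euclideanness. Otherwise the induction hypothesis applies.

For the owner $i$, it follows that $x$ satisfies $\nabla_{is'}\psi$ iff $s'$ does not begin with $i$ and two worlds of $X\cup X'$ disagree on $\nabla_{s'}\psi^*$. In particular, the implication from right to left in \eqref{eq.lift} holds for every $s$.

Suppose that $(\Cw\psi)^*$ is true at $w$. By $T$ and \eqref{eq.lift}, only sequences beginning with the owner of $x$ remain to be considered. All worlds of $X\cup X'$ satisfy $(\Cw\psi)^*$, so they all falsify $\nabla_{s'}\psi^*$ for nonempty $s'$. They also agree on $\psi^*$, because $w$ satisfies $\Kw_i\psi^*$ and $X,X'$ have the same types. Hence $x$ satisfies $\Cw\psi$.

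Suppose that $(\Cw\psi)^*$ is false at $w$. If $x$ is the root, use $H_k$ and \eqref{eq.lift}. Otherwise $(\Cw\psi)^*$ is false at $g$. By $H_k$, some $\nabla_s\psi^*$ with $s$ nonempty is true at $g$, so $\Cw\psi$ is false at $y$. If $\Cw\psi$ were true at $x$, then its $i$-successors $x$ and $y$ would be $\psi$-alike, which is impossible.

This completes the induction, and so the root satisfies $\theta$.
\end{proof}

We can now assemble the classification.

\begin{proof}[Proof of Theorem~\ref{th.main}]
The decidable entries were obtained after Prop.~\ref{prop.tame}. Validity in $\LCw$ reduces to global consequence in $\LCw$, which reduces to validity in $\LCwC$. The same reductions work over finite frames. So Props.~\ref{prop.upper} and~\ref{prop.k5} give all the upper bounds.

For $\cl{KB}$ and $\cl{KDB}$, Props.~\ref{prop.ssound} and~\ref{prop.scomplete} show that a grounded machine has a run iff $\beta$ is satisfiable, and a bounded run iff $\beta$ is finitely satisfiable. Apply Lemma~\ref{le.machine}(1) and~(3).

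For the other classes take $\gamma$ and $\alpha$ from Section~\ref{sec.belief}, with $a=b$ for $\cl K$ and $\cl{KD}$ and with $a\neq b$ otherwise. For $\cl{K5}$ and $\cl{KD5}$, consider only guess-free machines. By Lemma~\ref{le.box} and Props.~\ref{prop.dsound} and~\ref{prop.dcomplete}, the machine has a run iff $\neg\alpha^\circ$ is not a global consequence of $\gamma^\circ\wedge\kappa$ over the class. The same holds for bounded runs and finite frames. Lemma~\ref{le.machine} gives the lower bounds.
\end{proof}

\section{Axiomatization and Expressivity}\label{sec.expr}

A proof system with a decidable notion of finite proof has a recursively enumerable set of theorems. So none of the undecidable problems in Theorem~\ref{th.main}, including those over finite frames, has a sound and complete system of this kind. The classification also determines when the operators are expressible.

\begin{theorem}\label{th.dichotomy}
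Let $\Cw$ be $\Cw_5$ or $\Cw_{32}$, and let $\F$ be a class in the modal cube. The following are equivalent:
\begin{enumerate}
\item $\F$ is one of $\cl T,\cl{TB},\cl{S4},\cl{S5},\cl{KB5}$, or $|\G|=1$ and $\F$ is contained in $\cl{K4}$ or in $\cl{K5}$.
\item Over $\F$, $\Cw\,p$ is equivalent to a formula whose only modalities are the $K_i$ and $C$.
\item Over $\F$, $\Cw\,p$ is equivalent to a formula of the modal $\mu$-calculus.
\item The validities of $\LCwC$ over $\F$ are decidable.
\item The validities of $\LCwC$ over $\F$ are recursively enumerable.
\end{enumerate}
\end{theorem}

\begin{proof}
Prop.~\ref{prop.tame} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ and $(4)\Rightarrow(5)$ are clear. For $(3)\Rightarrow(4)$, an equivalence valid over a class of frames is preserved under substitution for $p$. So $\LCwC$ translates effectively into the $\mu$-calculus, which is decidable over $\F$ by~\cite{AAAFI}. Finally, $(5)\Rightarrow(1)$ follows from Theorem~\ref{th.main}, since a $\Pi^0_2$-hard set is not recursively enumerable.
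\end{proof}

This extends the inexpressibility theorem of~\cite{FGKSV} from common knowledge to the whole $\mu$-calculus, and from $\cl K$ to every class of the cube where it can hold.

\begin{remark}
The formula $C\gamma$ is equivalent to $\gamma\wedge\Cw_1\gamma$. Hence Table~\ref{tab} also describes validity in the language with $\Kw_i$, $\Cw_1$ and $\Cw$. For two $\cl{KD45}$ agents, therefore, no recursive calculus derives all the valid principles relating the first and fifth definitions of~\cite{FGKSV}.
\end{remark}

\begin{remark}
The remaining iterated operator in~\cite{FGKSV} is $\Cw_{31}\phi=\bigwedge_{k\geq1}\Ew_1^k\phi$, where $\Ew_1$ is `knowing whether' for the union of the $R_i$. A union of serial or symmetric relations is again serial or symmetric, and every relation is the union of $|\G|$ copies of itself. So our single-agent lower bounds over $\cl K$, $\cl{KD}$, $\cl{KB}$ and $\cl{KDB}$ hold for every $\G$, with $\Ew_1$ and $\Cw_{31}$ in place of $\Kw_i$ and $\Cw$.
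\end{remark}

\section{Conclusion and Future Work}\label{sec.concl}

We classified $\Cw_5$ and $\Cw_{32}$ over the modal cube, in the presence of common knowledge or of a global premise. In that setting they admit a recursive axiomatization exactly when they can be eliminated. In particular, passing from $\cl{S5}$ to $\cl{KD45}$ with two agents turns a decidable logic into a $\Pi^1_1$-complete one. Over $\cl{KB}$ and $\cl{KDB}$, even the plain logic of `commonly knowing whether' has no recursive axiomatization.

Three questions are not settled here. The first is plain validity in $\LCw$ over the non-symmetric classes on which $\Cw$ is undefinable, most notably multi-agent $\cl{KD45}$. The second is the exact degree for $\Cw_{32}$ over multi-agent $\cl{K5}$ and $\cl{KD5}$, which we have placed between $\Pi^0_2$ and $\Pi^1_1$. The third is the behaviour of $\Cw_{31}$ over multi-agent transitive or Euclidean frames that need not be reflexive.

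\end{document}
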